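# Efficient Estimation for the Complex α-Fractional Brownian Bridge from Discrete Observations with Unknown Hurst Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the equation $dZ_s=-\alpha Z_s(T-s)^{-1}ds+\sigma\,d\zeta_s$, $Z_0=0$, where $\zeta$ is a complex fractional Brownian motion with Hurst index $H$. For $H>\frac12$ and a continuous record, Chen, Fang, Li and Zhou proved that the least squares estimator of $\alpha$ is consistent when $0<\operatorname{Re}\alpha\le\frac12$ and inconsistent when $\frac12<\operatorname{Re}\alpha<H$. We construct a generalized least squares estimator that uses only equally spaced observations and requires neither $H$ nor $\sigma$. It is strongly consistent for every $\alpha\in\mathbb C$ and every $H\in(0,1)$. Its limit law is a ratio of complex Gaussian variables, a complex Dickey–Fuller law or a complex normal law, according as $\operatorname{Re}\alpha$ is less than, equal to or greater than $H$. Its rate is optimal in all three cases. For $\operatorname{Re}\alpha\ne H$ it attains the exact local asymptotic minimax bound of the model in which $H$ and $\sigma$ are known.

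## 1 Introduction

The drift of an $\alpha$-bridge blows up at a terminal time $T$, so one path observed up to time $t$ carries more and more information about $\alpha$ as $t\to T$. For the real bridge driven by Brownian motion, the maximum likelihood estimator has a Cauchy, Dickey–Fuller or normal limit according as $\alpha<\frac12$, $\alpha=\frac12$ or $\alpha>\frac12$ (see [1]). Es-Sebaiy and Nourdin [4] treated fractional Brownian motion (fBm) with $H>\frac12$ and found that the least squares estimator (LSE) is consistent only for $\alpha\le\frac12$. Least squares for sub-fractional noise is studied in [7]. Discretized estimators for real bridges are considered in [11] and, for $H=\frac12$, in [3].

Chen, Fang, Li and Zhou [2] introduced the complex model
$$dZ_s=-\alpha\frac{Z_s}{T-s}\,ds+\sigma\,d\zeta_s,\qquad Z_0=0,\qquad \alpha=\lambda-\mathrm iw. \tag{1.1}$$
Here $\zeta=(B^1+\mathrm iB^2)/\sqrt2$, where $B^1,B^2$ are independent fBms of index $H$. The solution is $Z_s=\sigma(T-s)^\alpha\int_0^s(T-u)^{-\alpha}d\zeta_u$.

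The main results of [2], Theorems 1.2 and 1.4, concern $H>\frac12$ and a continuous record on $[0,t]$. The LSE is strongly consistent for $0<\lambda\le\frac12$ and inconsistent for $\frac12<\lambda<H$. Its error has order $(T-t)^{H-\lambda}$ for $\lambda<1-H$, and a larger order for $1-H\le\lambda\le\frac12$.

This paper removes the restrictions on $H$ and $\alpha$, replaces the continuous record by a finite sample, and determines the best possible accuracy. The time $T$ is known, while $\alpha\in\mathbb C$, $H\in(0,1)$ and $\sigma>0$ are all unknown. For integers $1\le m<n$ we observe
$$Z_{kT/n},\quad 0\le k\le n-m,\qquad\text{and put}\qquad t=T\Big(1-\frac mn\Big),\quad L=\log\frac nm=\log\frac T{T-t}.$$
Limits are taken along any sequence of pairs $(n,m)$ with $L\to\infty$. The choice $m=1$ means that sampling stops one step before $T$. If a continuous record on $[0,t]$ is available, we take $n=\lceil T^2(T-t)^{-2}\rceil$ and $m=\lceil n(T-t)/T\rceil$. Then $m\to\infty$ and $L$ changes by $o(1)$, so the results below also cover the setting of [2].

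A *design* is a finite set of times $t=t_0>t_1>\dots>t_d=0$. The *full design* consists of all observation times. For a design, put $x_j=(T-t_j)/(T-t)$, so that $1=x_0<\dots<x_d=e^L$. For $a\in\mathbb C$, $H'\in(0,1)$ and $0\le j,k<d$, define
$$R_j(a)=Z_{t_j}-\Big(\frac{x_j}{x_{j+1}}\Big)^aZ_{t_{j+1}}, \tag{1.2}$$
$$\Sigma(a,H')_{jk}=\mathbb E\Big[\int_{x_j}^{x_{j+1}}\Big(\frac{x_j}y\Big)^ad\zeta^{H'}_y\;\overline{\int_{x_k}^{x_{k+1}}\Big(\frac{x_k}y\Big)^ad\zeta^{H'}_y}\Big], \tag{1.3}$$
where $\zeta^{H'}$ is a complex fBm of index $H'$. The vector $R(\alpha)$ has covariance $\sigma^2(T-t)^{2H}\Sigma(\alpha,H)$. For large $L$, the estimator is built in three steps.

**Step 1 (Hurst index).** For $p=1,2$ let
$$\Theta_p=\sum_{0\le k\le n/4}\big|Z_{(k+2p)T/n}-2Z_{(k+p)T/n}+Z_{kT/n}\big|^2 .$$
Put $\check H=\frac12\log_2(\Theta_2/\Theta_1)$ if this number lies in $(0,1)$, and $\check H=\frac12$ otherwise.

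**Step 2 (pilot).** Let $M$ be the largest number of the form $2^{2^i}$, $i\in\mathbb N$, with $\log M\le\sqrt L$. Let $z_k$ be the last observation made at or before time $kT/M^2$. For $0\le k<M^2-M$ set
$$y_k=z_{k+1}-z_k,\qquad g_k=z_k\log\frac{M^2-k}{M^2-k-1}.$$
Let $\Gamma_{H'}$ be the covariance matrix of $M^2-M$ consecutive unit increments of $\zeta^{H'}$, and put
$$\check\alpha=-\,g^*\Gamma_{\check H}^{-1}y\big/g^*\Gamma_{\check H}^{-1}g .$$

**Step 3 (generalized least squares).** Let $q=\lceil Le^{L/2}\rceil$. The *thinned design* is the set of times $T(1-k_i/n)$, where
$$k_i=\Big\lceil\big(\sqrt m+i(\sqrt n-\sqrt m)/q\big)^2\Big\rceil,\qquad 0\le i\le q .$$
With this design, let $\hat\alpha$ be a measurable minimizer of
$$Q(a)=R(a)^*\,\Sigma(\check\alpha,\check H)^{-1}R(a)\qquad\text{over the disc } |a-\check\alpha|\le L^{-1/10}. \tag{1.4}$$

The first result is strong consistency on the whole parameter space.

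**Theorem 1.1.** *For every $\alpha\in\mathbb C$, $H\in(0,1)$ and $\sigma>0$, we have $\hat\alpha\xrightarrow{a.s.}\alpha$ as $L\to\infty$.*

The limit laws require some notation. As in [2], $CN(0,s)$ is the circular complex normal law of variance $s$. The law $CR(s)$ is that of $\sqrt s\,\eta_2/\eta_1$, where $\eta_1,\eta_2$ are independent $CN(0,1)$ variables. Its density is $\frac s\pi(|z|^2+s)^{-2}$.

When $\lambda<H$, we attach to each design the number
$$J=b^*\Sigma(\alpha,H)^{-1}b,\qquad b_j=x_j^\alpha\log(x_{j+1}/x_j).$$
For the full design with $m$ fixed, $J$ increases with $n$ to a limit $J_m$ (Lemma A.1). With $c_H=\Gamma(1+2H)\sin(\pi H)$, set
$$J_\infty=\frac{|\Gamma(H+\frac12-\alpha)|^2}{2(H-\lambda)\,c_H\,|\Gamma(1-\alpha)|^2},\qquad v=\frac{\Gamma(1+2H)}{2(H-\lambda)}\operatorname{Re}\frac{\Gamma(1-\alpha)}{\Gamma(2H-\alpha)}. \tag{1.5}$$
The constant $v$ is the one in [2, Theorem 1.1]. Whenever $\lambda<H$, we assume that $m\to m_*\in\mathbb N\cup\{\infty\}$. Every sequence has a subsequence with this property.

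**Theorem 1.2.** *Let $\alpha\in\mathbb C$, $H\in(0,1)$ and $\sigma>0$. The following limits hold as $L\to\infty$.*

*(i) If $\lambda<H$, then*
$$(T-t)^{\lambda-H}(\hat\alpha-\alpha)\xrightarrow{d}CR\Big(\frac{T^{2\lambda-2H}}{vJ_{m_*}}\Big).$$
*Moreover, $0<J_m<J_\infty$ for every finite $m$.*

*(ii) If $\lambda=H$, then*
$$|\log(T-t)|\,(\hat\alpha-\alpha)\xrightarrow{d}-\frac{\int_0^1\bar\beta_s\,d\beta_s}{\int_0^1|\beta_s|^2ds},$$
*where $\beta$ is a complex Brownian motion with $\mathbb E|\beta_s|^2=s$.*

*(iii) If $\lambda>H$, then*
$$\sqrt{|\log(T-t)|}\,(\hat\alpha-\alpha)\xrightarrow{d}CN\big(0,\,2(\lambda-H)\big).$$

Confidence discs can be formed without knowing on which side of $H$ the number $\lambda$ lies.

**Corollary 1.3.** *For the thinned design, let $\hat I=d\,R'(\hat\alpha)^*\Sigma(\check\alpha,\check H)^{-1}R'(\hat\alpha)/Q(\hat\alpha)$, where $R'=dR/da$. If $\lambda\neq H$, then $\hat I^{1/2}(\hat\alpha-\alpha)\xrightarrow{d}CN(0,1)$.*

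The last result shows that Theorem 1.2 is optimal. Put
$$r=\begin{cases}\sqrt{vJ_{m_*}}\;e^{(H-\lambda)L},&\lambda<H,\\ L,&\lambda=H,\\ \sqrt{L/(2\lambda-2H)},&\lambda>H.\end{cases} \tag{1.6}$$
Let $\Upsilon$ denote the limit in law of $r(\hat\alpha-\alpha)$. We write $P_a$ and $\mathbb E_a$ for probability and expectation when the drift parameter is $a$.

**Theorem 1.4.** *Let $\tilde\alpha$ be any sequence of estimators based on all the observations. It may depend on $H$ and $\sigma$.*

*(i) Suppose that $\lambda\ne H$, and let $\varrho:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. Then*
$$\lim_{K\to\infty}\liminf_{L\to\infty}\sup_{|\tau|\le K}\mathbb E_{\alpha+\tau/r}\,\varrho\big(|r(\tilde\alpha-\alpha)-\tau|\big)\ \ge\ \mathbb E\varrho(|\Upsilon|).$$
*For $\tilde\alpha=\hat\alpha$, the supremum converges to $\mathbb E\varrho(|\Upsilon|)$ for every $K$.*

*(ii) If $\lambda=H$, then*
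$$\liminf_{L\to\infty}\max_{\tau\in\{0,1\}}P_{\alpha+\tau/r}\big(|r(\tilde\alpha-\alpha)-\tau|\ge\tfrac13\big)>0 .$$

*Both statements also hold, with $m_*=\infty$, for estimators based on the continuous record on $[0,t]$.*

Thus ignorance of $H$ and $\sigma$ costs nothing asymptotically. Discrete sampling costs a constant factor if $\lambda<H$ and $m$ stays bounded, and nothing if $\lambda>H$ or $m\to\infty$. At $\lambda=H$ we prove optimality of the rate only.

In the range treated in [2], $\hat\alpha$ converges strictly faster than the LSE when $1-H\le\lambda\le\frac12$. When $\lambda<1-H$ the rates agree, and the gain is in the constant. For example, take a continuous record with $T=1$ and $H=\frac34$, and let $\alpha\to0$. The parameter of the limiting $CR$ law tends to about $4.71$ for the LSE and to about $1.72$ for $\hat\alpha$.

Several ingredients come from earlier work. The passage to logarithmic time is Lamperti's transformation, and the associated Gamma-function spectrum and its factorization for fBm are due to Nuzman and Poor [9]. Step 1 is a quadratic variation estimator of the kind introduced by Istas and Lang [5]. Estimating least squares weights from a pilot is a classical device. The three regimes parallel those of [1] and of the Ornstein–Uhlenbeck process, and the lower bound uses the Hájek–Le Cam theory [6, 8]. Our contribution is the analysis of the discretely sampled fractional model. It reduces estimation and likelihood to a single triangular operator, which we control in Hilbert–Schmidt norm uniformly over designs.

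Section 2 sets up this operator. Section 3 describes its asymptotics and proves Theorem 1.1. Section 4 proves Theorem 1.2 and Corollary 1.3, and Section 5 proves Theorem 1.4. Technical lemmas are proved in the Appendix. Positive constants $c,C$ may change between occurrences and may depend on $\alpha,H,\sigma,T$, but never on the design.

## 2 Preliminary

### 2.1 Wiener integrals in logarithmic time

Write $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi x}dx$. For a piecewise $C^1$ function $f$ with compact support in $(0,\infty)$, the spectral representation of fBm (see [10]) gives
$$\mathbb E\Big|\int f\,d\zeta\Big|^2=\frac{c_H}{2\pi}\int|\hat f(\xi)|^2|\xi|^{1-2H}d\xi. \tag{2.1}$$
Define
$$\Psi(p)=\sqrt{c_H}\,\frac{\Gamma(1-H+p)}{\Gamma(\frac12+p)},\qquad\varphi(\xi)=|\Psi(\mathrm i\xi)|^2 .$$
The function $\Psi$ is analytic and has no zeros on $\operatorname{Re}p\ge0$. By Stirling's formula, $|\Psi(p)|\asymp(1+|p|)^{1/2-H}$ there.

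**Lemma 2.1.** *If $F(u)=e^{Hu}f(e^u)$, then (2.1) equals*
$$\|F\|^2:=\frac1{2\pi}\int|\hat F(\xi)|^2\varphi(\xi)\,d\xi. \tag{2.2}$$

*Proof.* For $p=1-H+\mathrm i\xi$ we have
$$\int_0^\infty\hat f(\pm y)y^{p-1}dy=\Gamma(p)e^{\mp\mathrm i\pi p/2}\int f(x)x^{-p}dx=\Gamma(p)e^{\mp\mathrm i\pi p/2}\hat F(\xi).$$
Apply Plancherel's formula for the Mellin transform, add the two signs, and use $\cosh\pi\xi=\pi/|\Gamma(\frac12+\mathrm i\xi)|^2$. $\square$

Let $\mathfrak H$ be the Sobolev space of order $\frac12-H$ on $\mathbb R$, with the norm (2.2) and inner product $\langle\cdot,\cdot\rangle$. Translations are isometries of $\mathfrak H$. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for operator and Hilbert–Schmidt norms.

If $W$ is a row vector of independent $CN(0,1)$ variables and $\mathsf G$ is a square matrix, then
$$\mathbb E\,W\mathsf GW^*=\operatorname{tr}\mathsf G,\qquad\mathbb E|W\mathsf GW^*-\operatorname{tr}\mathsf G|^2=\mathbb E|W\mathsf G|^2=\|\mathsf G\|_{\rm HS}^2. \tag{2.3}$$
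If $\|\mathsf G\|_{\rm HS}=1$ and $s_i$ are the singular values of $\mathsf G$, then also
$$P(|W\mathsf G|^2\le\varepsilon)\le e\,\mathbb Ee^{-|W\mathsf G|^2/\varepsilon}=e\prod_i(1+s_i^2/\varepsilon)^{-1}\le e\,\varepsilon. \tag{2.4}$$

### 2.2 Admissible designs

For a design with $L\ge1$, put
$$u_j=\log x_j,\quad h_j=u_{j+1}-u_j,\quad I_j=[u_j,u_{j+1}),\quad\chi=\mathbf 1_{[0,L)},\quad\mu=\max_j\frac{x_{j+1}-x_j}{\sqrt{x_j}} .$$
We call the design *admissible* if $\mu\le2$. The full design has $\mu=1/m$. From now on all designs are admissible.

Let $\kappa=\min(1,2-2H)$. Since $h_j\le\mu e^{-u_j/2}\le2$, comparison with an integral gives
$$\sum_{j:\,u_{j+1}>u}h_j^{1+\kappa}\le C\mu^\kappa e^{-\kappa u/2},\qquad u\ge0. \tag{2.5}$$
Set
$$\theta=\alpha-H,\qquad e_j(u)=e^{-\theta(u-u_j)}\mathbf 1_{I_j}(u),\qquad V=\operatorname{span}\{e_0,\dots,e_{d-1}\}\subset\mathfrak H,$$
and let $\Pi$ be the orthogonal projection onto $V$. The next two lemmas are proved in the Appendix.

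**Lemma 2.2.** *(a) If $F=\sum c_je_j$, then $|c_j|\le Ch_j^{-H}\|F\|$. The constant is uniform for $\alpha$ in bounded sets.*

*(b) Suppose that $f$ is $C^1$ on each $I_j$, with $|f|\le Bh_j$ and $|f'|\le B$ there. Then the map $F\mapsto fF$ from $V$ to $\mathfrak H$ has Hilbert–Schmidt norm at most $CB\mu^{\kappa/2}$.*

*(c) If $G$ is $C^1$ on $[0,L]$ and vanishes elsewhere, then*
$$\|G-\Pi G\|^2\le C\sum_jh_j^{1+\kappa}\sup_{I_j}|G'+\theta G|^2 .$$

**Lemma 2.3.** *For $k\in L^2(\mathbb R)$, define $\mathsf C_k:V\to\mathfrak H$ by $\mathsf C_kF=\chi\cdot(k*F)$. Then $\|\mathsf C_k\|_{\rm HS}^2\le CL\|k\|_{L^2}^2$. For fixed $k$,*
$$\limsup_{L\to\infty}L^{-1}\|\mathsf C_k\|^2_{\rm HS}\le\|k\|_{L^2}^2 .$$

### 2.3 Residuals and weights

The process $\zeta'_y=(T-t)^{-H}(\zeta_T-\zeta_{T-(T-t)y})$, $0\le y\le e^L$, is a complex fBm of index $H$. Put $X(F)=\int y^{-H}F(\log y)\,d\zeta'_y$. By Lemma 2.1, $X$ is a linear, circular Gaussian family with covariance $\langle\cdot,\cdot\rangle$. The solution formula for (1.1) becomes
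$$\sigma^{-1}(T-t)^{-H}x_j^{-H}Z_{t_j}=X\big(e^{-\theta(\cdot-u_j)}\mathbf 1_{[u_j,L)}\big). \tag{2.6}$$

Fix an orthonormal basis $(F_i)$ of $V$, and identify operators on $V$ with matrices and linear functionals with row vectors. Then $W=(X(F_i))_i$ has independent $CN(0,1)$ entries. Define operators on $V$ by
$$\mathsf Ae_j=h_j\,e^{-\theta(\cdot-u_j)}\mathbf 1_{[u_{j+1},L)},\qquad\Lambda e_j=h_je_j .$$
The operator $\mathsf A$ is strictly triangular in the basis $(e_j)$, so $\operatorname{tr}\mathsf A=\operatorname{tr}\mathsf A^2=0$. Lemma 2.2(b) gives $\|\Lambda\|_{\rm HS}\le C\mu^{\kappa/2}$.

Let $\delta(u)=u-u_j$ on $I_j$. Evaluation on each $e_j$ shows that, for $F\in V$,
$$\mathsf AF(u)=\chi(u)\int_{-\infty}^ue^{-\theta(u-s)}F(s)\,ds-\delta(u)F(u). \tag{2.7}$$
By Lemma 2.2(b), the last term defines an operator with bounded Hilbert–Schmidt norm.

Let $\mathcal E(a)$ be the linear functional $e_j\mapsto\sigma^{-1}(T-t)^{-H}x_j^{-H}R_j(a)$. By (2.6), the value of $\mathcal E(\alpha+z)$ at $e_j$ is $X(e_j)+(1-e^{-zh_j})h_j^{-1}X(\mathsf Ae_j)$. Hence
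$$\mathcal E(\alpha+z)=W+W\mathsf A(I-e^{-z\Lambda})\Lambda^{-1}=W+zW\mathsf A(I+z\mathsf R_z\Lambda), \tag{2.8}$$
where $\|\mathsf R_z\|_{\rm op}\le C$ for $|z|\le1$.

In the same coordinates, $\Sigma(a,H')$ becomes the positive definite matrix $\mathsf S(a,H')$ determined by
$$\langle\mathsf S(a,H')F,F\rangle=\mathbb E\Big|\int k\,d\zeta^{H'}\Big|^2,\qquad k(y)=\sum_jc_jx_j^{-H}\Big(\frac{x_j}y\Big)^a\mathbf 1_{[x_j,x_{j+1})}(y),$$
for $F=\sum c_je_j$. Thus $\mathsf S(\alpha,H)=I$, and
$$R(a)^*\Sigma(a',H')^{-1}R(a)=\sigma^2(T-t)^{2H}\,\mathcal E(a)\,\mathsf S(a',H')^{-1}\mathcal E(a)^*. \tag{2.9}$$

**Lemma 2.4.** *(a) There are matrices $\mathsf S_{pl}$ with $\|\mathsf S_{pl}\|_{\rm HS}\le C^{p+l}\mu^{\kappa/2}$ such that*
$$\mathsf S(\alpha+z,H)-I=\sum_{p+l\ge1}\frac{z^p\bar z^l}{p!\,l!}\,\mathsf S_{pl},\qquad z\in\mathbb C .$$

*(b) Suppose that $x_{j+1}-x_j\ge e^{-L}$ for all $j$. For fixed $H'$ and bounded $a$,*
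$$e^{-CL}\sum|c_j|^2\le\langle\mathsf S(a,H')F,F\rangle\le e^{CL}\sum|c_j|^2. \tag{2.10}$$
*Moreover, if $L$ is large, $|a-\alpha|\le1$ and $|H'-H|\le1/L$, then*
$$\|\mathsf S(a,H')-\mathsf S(a,H)\|_{\rm op}\le CL|H'-H| .$$

*Proof.* (a) By Lemma 2.1, $\langle\mathsf S(\alpha+z,H)F,F\rangle=\|e^{-z\delta}F\|^2$. Define $\mathsf M_p:V\to\mathfrak H$ by $\mathsf M_pF=(-\delta)^pF$. Then $\mathsf M_0$ is an isometry, and Lemma 2.2(b) gives $\|\mathsf M_p\|_{\rm HS}\le C^p\mu^{\kappa/2}$ for $p\ge1$. Take $\mathsf S_{pl}=\mathsf M_l^*\mathsf M_p$.

(b) Here $d\le e^{2L}$ and $h_j\ge e^{-2L}/2$. The lower bound in (2.10) follows from Lemma 2.2(a), applied with $(a,H')$ in place of $(\alpha,H)$. Bounding the integral and the total variation of $k$ gives $|\hat k(\xi)|\le e^{CL}\max|c_j|/(1+|\xi|)$. The upper bound then follows from (2.1).

By Hölder's inequality, the function $H'\mapsto\log\int|\hat k|^2|\xi|^{1-2H'}d\xi$ is convex. Fix a small $\varepsilon>0$. By (2.10), its values at $H-\varepsilon$, $H$ and $H+\varepsilon$ differ by at most $CL$. Convexity then bounds the difference between its values at $H'$ and $H$ by $CL|H'-H|$. Since $c_{H'}$ is smooth and positive,
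$$\frac{\langle\mathsf S(a,H')F,F\rangle}{\langle\mathsf S(a,H)F,F\rangle}=1+O(L|H'-H|)$$
uniformly in $F\neq0$. Finally, $\|\mathsf S(a,H)\|_{\rm op}\le C$ by (a). $\square$

## 3 The strong consistency of the estimator

By (2.8), the least squares problem is governed by the two variables
$$N=W\mathsf AW^*,\qquad D=|W\mathsf A|^2 .$$
We first find their joint limit. In statements about general designs, $r$ is defined by (1.6) with the number $J$ of the design in place of $J_{m_*}$.

**Proposition 3.1.** *Along any sequence of admissible designs with $L\to\infty$, we have $\|\mathsf A\|_{\rm HS}\asymp r\ge c\sqrt L$ and*
$$\Big(\frac Nr,\frac D{r^2}\Big)\xrightarrow{d}(\mathcal N,\mathcal D)=\begin{cases}(\eta_1\bar\eta_2,\ |\eta_1|^2),&\lambda<H,\\[2pt] \big(\int_0^1\beta\,d\bar\beta,\ \int_0^1|\beta|^2ds\big),&\lambda=H,\\[2pt] (\eta_1,\ 1),&\lambda>H.\end{cases}$$

*Proof.* **Case 1: $\lambda<H$.** Put $k(u)=e^{-\theta u}\mathbf 1_{u<0}$ and $G(u)=e^{-\theta u}\chi(u)$. Then $k\in L^2$ and $G\in V$. Let $G_0\in V$ be the vector with $\langle F,G_0\rangle=\int F(s)e^{\theta s}ds$ for all $F\in V$.

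Lemma A.1 gives $\|G_0\|^2=J\in[c,C]$ and $\|k\|^2=v$. Since $G=e^{-\theta L}k(\cdot-L)-k$, we have $\|G\|\,\|G_0\|\sim r$. Also $\langle G,G_0\rangle=L=o(r)$. Hence $X(G)/\|G\|$ and $X(G_0)/\|G_0\|$ converge jointly in law to $(\eta_1,\eta_2)$.

The integral term in (2.7) equals $\langle F,G_0\rangle G-\mathsf C_kF$. Therefore $\mathsf A=\langle\cdot,G_0\rangle G+\mathsf E$, where $\operatorname{tr}\mathsf E=-L$ and, by Lemma 2.3, $\|\mathsf E\|_{\rm HS}\le C\sqrt L$. By (2.3),
$$N=X(G)\overline{X(G_0)}+O_P(L),\qquad\sqrt D=|X(G)|\,\|G_0\|+O_P(\sqrt L).$$
All the claims follow.

**Case 2: $\lambda=H$.** Now $\theta=-\mathrm iw$. For a real polynomial $f$, define
$$\Phi f(u)=(L\varphi(w))^{-1/2}e^{\mathrm iwu}f(u/L)\chi(u).$$
The Fourier transform of $\Phi f$ is $(L/\varphi(w))^{1/2}\hat f_1(L(\xi-w))$, where $f_1=f\mathbf 1_{[0,1]}$ and $|\hat f_1(y)|\le C/(1+|y|)$. Both $\varphi(w+y/L)$ and its reciprocal are at most $C(1+|y|)^{|1-2H|}$, and $|1-2H|<1$. Dominated convergence therefore gives
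$$\langle\Phi f,\Phi g\rangle\to\int_0^1fg\,ds,\qquad\int|\widehat{\Phi f}|^2\,\frac{(\varphi(w)-\varphi)^2}{\varphi}\,d\xi\to0. \tag{3.1}$$
By the Cauchy–Schwarz inequality, the second limit implies
$$\sup_{F\in V,\ \|F\|=1}\big|\varphi(w)\langle F,\Phi f\rangle_{L^2}-\langle F,\Phi f\rangle\big|\to0. \tag{3.2}$$
Moreover, $|(\Phi f)'+\theta\Phi f|\le CL^{-3/2}$ on $(0,L)$. So $\|\Phi f-\Pi\Phi f\|\to0$ by Lemma 2.2(c) and (2.5).

Let $\mathcal P$ be a real polynomial with $\|\mathcal P-\mathbf 1_{[0,1]}\|_{L^2(-1,1)}\le\varepsilon$, and write $\mathcal P(s-s')=\sum_if_i(s)g_i(s')$ with finitely many real polynomials. Put
$$k(u)=e^{\mathrm iwu}\mathbf 1_{[0,L]}(u),\qquad k_{\mathcal P}(u)=e^{\mathrm iwu}\mathcal P(u/L)\mathbf 1_{[-L,L]}(u).$$
The integral term in (2.7) is $\mathsf C_kF$. Lemma 2.3 gives $\|\mathsf C_k-\mathsf C_{k_{\mathcal P}}\|_{\rm HS}\le CL\varepsilon$, and direct substitution gives
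$$L^{-1}\mathsf C_{k_{\mathcal P}}F=\sum_i\varphi(w)\langle F,\Phi g_i\rangle_{L^2}\,\Phi f_i .$$
Together with (3.2), this shows that
$$\|L^{-1}\mathsf A-\mathsf G\|_{\rm HS}\le C\varepsilon+o(1),\qquad\text{where }\ \mathsf G=\sum_i\langle\cdot,\Pi\Phi g_i\rangle\,\Pi\Phi f_i. \tag{3.3}$$

By (3.1), the variables $X(\Pi\Phi f)$ converge jointly in law to $\int_0^1f\,d\beta'$, where $\beta'$ is a complex Brownian motion. Hence $(W\mathsf GW^*-\operatorname{tr}\mathsf G,\ |W\mathsf G|^2)$ converges in law to
$$\Big(\iint_{[0,1]^2}\mathcal P(s-s')\,d\beta'_s\,d\bar\beta'_{s'},\ \ \int_0^1\Big|\int_0^1\mathcal P(s-s')\,d\beta'_s\Big|^2ds'\Big),$$
where the first entry is a double Wiener–Itô integral. Also $\|\mathsf G\|_{\rm HS}^2\to\iint_{[0,1]^2}\mathcal P(s-s')^2ds\,ds'$.

Let $\varepsilon\to0$, using (2.3), (3.3) and $\operatorname{tr}\mathsf A=0$. We obtain $\|\mathsf A\|_{\rm HS}^2/L^2\to\frac12$, and $(N/L,D/L^2)$ converges to the displayed pair with $\mathcal P(s-s')$ replaced by $\mathbf 1_{s>s'}$. The time reversal $\beta_s=\beta'_1-\beta'_{1-s}$ turns this pair into the stated limit.

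**Case 3: $\lambda>H$.** Put $k(u)=e^{-\theta u}\mathbf 1_{u>0}$. Then $\hat k(\xi)=1/(\theta+\mathrm i\xi)$ and $L\|k\|_{L^2}^2=r^2$. Let $\mathsf KF=k*F$ for $F\in V$. We have
$$\mathsf KF-\mathsf C_kF=(k*F)(L)\,k(\cdot-L).$$
This rank one operator has bounded norm, because $|\hat k|^2\varphi$ and $|\hat k|^2/\varphi$ are integrable. By (2.7), $\|\mathsf A-\mathsf K\|_{\rm HS}\le C$. In particular, $\|\mathsf A\|_{\rm op}\le\sup|\hat k|+C$. Lemma 2.3 gives $\|\mathsf A\|_{\rm HS}\le r(1+o(1))$.

For the lower bound, define $G\in\mathfrak H$ by $\hat G=\overline{\hat k}/\sqrt\varphi$, so that $\|G\|=\|k\|_{L^2}$. Plancherel's formula gives $\|\mathsf KF\|^2=\int|\langle F,G(\cdot-u)\rangle|^2du$. Summing over an orthonormal basis of $V$,
$$\|\mathsf K\|_{\rm HS}^2=\int\|\Pi\,G(\cdot-u)\|^2du .$$
For $\psi\in C_c^\infty(\mathbb R)$, Lemma 2.2(c) and (2.5) show that the distance from $\psi(\cdot-u)$ to $V$ tends to zero, uniformly for $\sqrt L\le u\le L-\sqrt L$. By density the same holds for $G$. Therefore $\|\mathsf K\|_{\rm HS}^2\ge r^2(1-o(1))$, and $\|\mathsf A\|_{\rm HS}\sim r$.

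By (2.3), $\operatorname{Var}D=\|\mathsf A\mathsf A^*\|_{\rm HS}^2\le Cr^2$, so $D/r^2\to1$ in probability. For $z\in\mathbb C$, the Hermitian matrix $(z\mathsf A+\bar z\mathsf A^*)/2$ has bounded eigenvalues $\nu_i$. Since $\operatorname{tr}\mathsf A=\operatorname{tr}\mathsf A^2=0$, they satisfy $\sum\nu_i=0$ and $\sum\nu_i^2=|z|^2\|\mathsf A\|_{\rm HS}^2/2$. The variable $\operatorname{Re}(zN)$ has the law of $\sum\nu_i(|W_i|^2-1)$. Lyapunov's central limit theorem gives $\operatorname{Re}(zN)/r\xrightarrow{d}N(0,|z|^2/2)$ for every $z$. Hence $N/r\xrightarrow{d}CN(0,1)$. $\square$

We next treat the two preliminary estimators. Integration by parts gives
$$Z_s=\sigma\zeta_s-\sigma\alpha(T-s)^\alpha\int_0^s(T-u)^{-\alpha-1}\zeta_u\,du .$$
Consequently there is an almost surely finite random variable $\Xi$ such that, for all $M\ge2$ and $s,s'\le T(1-1/M)$,
$$|Z_s|\le\Xi M^C,\qquad|Z_s-Z_{s'}|\le\Xi M^C|s-s'|^{H/2}. \tag{3.4}$$

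**Proposition 3.2.** *Almost surely, $\check H-H=O(n^{-1/3})=O(e^{-L/3})$.*

*Proof.* The second differences of $\zeta$ with step $pT/n$ form a stationary Gaussian sequence. Their variance is $(4-2^{2H})(pT/n)^{2H}$, and their correlations at lag $k$ are $O(k^{2H-4})$. The average of their squared moduli, divided by this variance, thus has mean $1$ and variance $O(1/n)$. By hypercontractivity and the Borel–Cantelli lemma, it equals $1+O(n^{-1/3})$ almost surely.

By (3.4), the drift in (1.1) is Hölder continuous of order $H/2$ on $[0,T/2]$. Its contribution to each second difference is therefore $O(n^{-1-H/2})=O(n^{-H-1/2})$. The triangle inequality in $\ell^2$ now gives $\Theta_2/\Theta_1=2^{2H}(1+O(n^{-1/3}))$. Finally, $n\ge e^L$. $\square$

**Proposition 3.3.** *Almost surely, $\check\alpha-\alpha=O(L^{-1/8})$.*

*Proof.* Let $\alpha^\circ_M$ be the statistic of Step 2 computed from the exact values $Z_{kT/M^2}$ and the true $H$. These times form an admissible design with $\mu=1/M$ and logarithmic length $L'=\log M$. In this proof the notation of Section 2 refers to that design. Put $\rho=M^{-\kappa/2}$ and $\mathsf S=\mathsf S(0,H)$, and note that $\Sigma(0,H)=M^{-2H}\Gamma_H$.

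By (2.6), the vectors $y$ and $g$ correspond to the row vectors $\mathcal E(0)$ and $\mathcal G=W\mathsf Ae^{\alpha\Lambda}$. By (2.8), $\mathcal E(0)+\alpha\mathcal G=W+W\mathsf A\mathsf E$, where
$$\mathsf E=\alpha e^{\alpha\Lambda}+(I-e^{\alpha\Lambda})\Lambda^{-1}$$
is an entire power series in $\Lambda$ without constant term. Let $\mathsf E'=\mathsf S^{-1}(e^{\alpha\Lambda})^*-I$. For large $M$, Lemmas 2.2(b) and 2.4(a) give $\|\mathsf E\|_{\rm HS}+\|\mathsf E'\|_{\rm HS}\le C\rho$ and $\mathcal G\mathsf S^{-1}\mathcal G^*\ge D/2$. Hence
$$|\alpha^\circ_M-\alpha|=\frac{|(W+W\mathsf A\mathsf E)\mathsf S^{-1}\mathcal G^*|}{\mathcal G\mathsf S^{-1}\mathcal G^*}\le C\Big(\frac{|N|}D+\frac{|W\mathsf E'|}{\sqrt D}+\rho\Big).$$
By (2.3) and (2.4), the three inequalities
$$D\ge L'^{-1/8}\|\mathsf A\|_{\rm HS}^2,\qquad|N|\le L'^{1/8}\|\mathsf A\|_{\rm HS},\qquad|W\mathsf E'|\le1$$
hold outside an event of probability at most $CL'^{-1/8}$. These probabilities are summable over $M=2^{2^i}$. Proposition 3.1 gives $\|\mathsf A\|_{\rm HS}\ge c\sqrt{L'}$. Thus, almost surely for all large such $M$,
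$$|\alpha_M^\circ-\alpha|\le CL'^{-1/4}\qquad\text{and}\qquad D\ge1 .$$
By (2.9), the denominator $g^*\Gamma_H^{-1}g$ of $\alpha_M^\circ$ is then at least $M^{-C}$.

It remains to compare $\check\alpha$ with $\alpha^\circ_M$. Since $T/n\le Te^{-L}$, (3.4) gives $|z_k-Z_{kT/M^2}|\le C\Xi M^Ce^{-HL/2}$. By (2.10), $\|\Gamma_H^{-1}\|_{\rm op}\le M^C$. Differentiating the entries of $\Gamma_{H'}$ gives $\|\Gamma_{\check H}-\Gamma_H\|_{\rm op}\le M^C|\check H-H|$. Now $M\le e^{\sqrt L}$, so by Proposition 3.2 the numerators and the denominators of the two statistics differ by $O(e^{C\sqrt L-cL})$ almost surely. In view of the lower bound on the denominator, $\check\alpha-\alpha_M^\circ=O(e^{C\sqrt L-cL})$. The choice of $M$ ensures $L'\ge\sqrt L/2$, which completes the proof. $\square$

**Proof of Theorem 1.1.** By construction, $|\hat\alpha-\check\alpha|\le L^{-1/10}$. Apply Proposition 3.3. $\square$

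**Remark 3.4.** Simply discretizing the LSE does not give such a result. Take $m=1$, $\sigma=1$, $H>\frac12$ and a real $\alpha\in(0,H/2)$. Write $Z_{T-kT/n}=(kT/n)^\alpha\omega_k$. The Riemann sum estimator (10) of [2] equals
$$\frac{\sum_{k<n}k^{\alpha-1}((k+1)^\alpha-k^\alpha)\bar\omega_k\omega_{k+1}-\sum_{k<n}k^{2\alpha-1}\bar\omega_k(\omega_k-\omega_{k+1})}{\sum_{k<n}k^{2\alpha-2}|\omega_k|^2}.$$
The second sum in the numerator is $O(n^{2\alpha-H})$ in $L^1$, since $\omega_k-\omega_{k+1}$ is $O(n^{\alpha-H}k^{-\alpha})$ in $L^2$. By [2, Theorem 1.1], the $\omega_k$ are almost surely bounded, and for fixed $k$ they converge to one nonzero limit. The estimator therefore converges in probability to
$$\sum_{k\ge1}k^{\alpha-1}((k+1)^\alpha-k^\alpha)\Big/\sum_{k\ge1}k^{2\alpha-2},$$
which is less than $\alpha$ by strict concavity. So [2, Corollary 1.3] needs a further condition relating the mesh to $T-t$.

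## 4 The asymptotic distribution

We first check that thinning loses no information.

**Lemma 4.1.** *For large $L$, the thinned design satisfies $d\le q$, $\mu\le3/L+1/m$ and $x_{j+1}-x_j\ge1/(2L)$. If $\lambda<H$, then $J\to J_{m_*}$ for both the thinned and the full design.*

*Proof.* The points $x_j$ are obtained by rounding $y_i=(1+i\gamma)^2$ up to multiples of $1/m$, where $\gamma=(e^{L/2}-1)/q\in[1/(2L),1/L]$. We have $1/L\le y_{i+1}-y_i\le3\sqrt{y_i}/L$. Hence
$$\frac1{2L}\le\max\Big(\frac1m,\frac1L-\frac1m\Big)\le x_{j+1}-x_j\le\frac{3\sqrt{x_j}}L+\frac1m .$$

If $m\to\infty$, then $\mu\to0$ for both designs, and Lemma A.1(b) applies. If $m$ is fixed, the upper bound shows that on each bounded range of $x$ the thinned design eventually contains every point $1+j/m$. Its space $V$ is also contained in that of the full design. The variational formula in Lemma A.1(a) then gives $J\to J_m$. $\square$

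The next expansion is used both for the contrast and for the likelihood.

**Lemma 4.2.** *Consider admissible designs with $L\to\infty$. Let $\varepsilon_L\to0$, and let $\mathsf S$ be random positive definite matrices such that*
$$\|\mathsf S-I\|_{\rm op}+|W(\mathsf S-I)|=o_P(1). \tag{4.1}$$
*Then, uniformly for $|z|\le\varepsilon_L$,*
$$\mathcal E(\alpha+z)\mathsf S^{-1}\mathcal E(\alpha+z)^*-W\mathsf S^{-1}W^*=2\operatorname{Re}(zN)+|z|^2D+(r|z|+r^2|z|^2)\,o_P(1).$$

*Proof.* Put $Y_z=W\mathsf A(I+z\mathsf R_z\Lambda)$. By (2.8), the left side equals
$$2\operatorname{Re}(zY_z\mathsf S^{-1}W^*)+|z|^2Y_z\mathsf S^{-1}Y_z^* .$$
We have $|Y_z-W\mathsf A|\le C\varepsilon_L\sqrt D$ and $D=O_P(r^2)$. Hence $Y_z\mathsf S^{-1}Y_z^*=D+o_P(r^2)$ uniformly in $z$. Moreover,
$$|Y_z\mathsf S^{-1}W^*-N|\le|Y_z|\,\|\mathsf S^{-1}\|_{\rm op}\,|(\mathsf S-I)W^*|+C\varepsilon_L\sqrt D\,|\Lambda W^*| .$$
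This is $o_P(r)$ uniformly in $z$, because $\mathbb E|\Lambda W^*|^2=\|\Lambda\|^2_{\rm HS}\le C$. $\square$

**Proof of Theorem 1.2.** We work with the thinned design and verify (4.1) for $\mathsf S=\mathsf S(\check\alpha,\check H)$. On the event $|\check\alpha-\alpha|\le1$, Lemma 2.4(a) gives $\|\mathsf S(\check\alpha,H)-I\|_{\rm op}\le C|\check\alpha-\alpha|$ and
$$|W(\mathsf S(\check\alpha,H)-I)|\le|\check\alpha-\alpha|\sum_{p+l\ge1}\frac{|W\mathsf S_{pl}|}{p!\,l!}.$$
The series has bounded expectation by (2.3). So both quantities are $o_P(1)$, although $\check\alpha$ and $W$ are dependent.

By Lemmas 2.4(b) and 4.1 and Proposition 3.2,
$$\|\mathsf S-\mathsf S(\check\alpha,H)\|_{\rm op}=O_P(Le^{-L/3}).$$
Because of the thinning, $|W|=O_P(\sqrt d)=O_P(L^{1/2}e^{L/4})$. The product of these two bounds tends to zero, and (4.1) follows.

Let $\hat z=\hat\alpha-\alpha$ and $z_0=-\bar N/D$. Since $\mathcal D>0$ almost surely, Proposition 3.1 gives $r^2/D=O_P(1)$ and $z_0=O_P(1/r)=O_P(L^{-1/2})$. By Proposition 3.3, with probability tending to one, the disc in (1.4) contains $\alpha$ and $\alpha+z_0$ and lies within distance $2L^{-1/10}$ of $\alpha$. We may therefore apply (2.9) and Lemma 4.2.

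The inequality $Q(\hat\alpha)\le Q(\alpha)$ gives $(D-o_P(r^2))|\hat z|^2\le O_P(r)|\hat z|$. Thus $\hat z=O_P(1/r)$. Since
$$2\operatorname{Re}(zN)+|z|^2D=D|z-z_0|^2-D|z_0|^2,$$
the inequality $Q(\hat\alpha)\le Q(\alpha+z_0)$ then gives $D|\hat z-z_0|^2=o_P(1)$. We conclude that
$$r(\hat\alpha-\alpha)=-\frac{r\bar N}D+o_P(1)\xrightarrow{d}\Upsilon=-\frac{\bar{\mathcal N}}{\mathcal D}. \tag{4.2}$$

The variable $\Upsilon$ has law $CR(1)$ if $\lambda<H$ and law $CN(0,1)$ if $\lambda>H$. If $\lambda=H$, it is the ratio in (ii). Now use Lemma 4.1, $e^L=T/(T-t)$ and $L\sim|\log(T-t)|$. The inequalities for $J_m$ are proved in Lemma A.1. $\square$

**Proof of Corollary 1.3.** By (2.8), $\mathcal E'(\hat\alpha)=W\mathsf Ae^{-\hat z\Lambda}$. Hence $\mathcal E'(\hat\alpha)\mathsf S^{-1}\mathcal E'(\hat\alpha)^*=D(1+o_P(1))$. Since $d\ge L/2\to\infty$, Lemma 4.2 and the law of large numbers give
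$$\mathcal E(\hat\alpha)\mathsf S^{-1}\mathcal E(\hat\alpha)^*=W\mathsf S^{-1}W^*+O_P(1)=d(1+o_P(1)).$$
The scale factor in (2.9) cancels in $\hat I$, so $\hat I/D\to1$ in probability. By (4.2) the limit is $-\bar{\mathcal N}/\sqrt{\mathcal D}$, which has law $CN(0,1)$ when $\lambda\ne H$. $\square$

## 5 The asymptotic efficiency

In this section $H$ and $\sigma$ are fixed. Since $W=\mathcal E(\alpha)$, the variables $W,N,D$ are functions of the observations on the design, and we view them as such under every $P_a$.

**Proposition 5.1.** *Consider admissible designs with $L\to\infty$. Let $p_a$ be the density of the observations under $P_a$, and let $\tau_L\to\tau\in\mathbb C$. Then, under $P_\alpha$,*
$$\log\frac{p_{\alpha+\tau_L/r}}{p_\alpha}=-2\operatorname{Re}\Big(\tau\frac Nr\Big)-|\tau|^2\frac D{r^2}+o_P(1). \tag{5.1}$$
*The laws of the observations under $P_{\alpha+\tau_L/r}$ and $P_\alpha$ are mutually contiguous.*

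*Proof.* The map $(Z_{t_j})_{j<d}\mapsto R(a)$ is triangular with unit diagonal. Hence $p_a$ is proportional to
$$\exp\big(-\mathcal E(a)\mathsf S(a,H)^{-1}\mathcal E(a)^*\big)\big/\det\mathsf S(a,H),$$
with a factor that does not depend on $a$.

Take $a=\alpha+\tau_L/r$ and $\mathsf S=\mathsf S(a,H)$. Lemma 2.4(a) gives $\|\mathsf S-I\|_{\rm HS}=O(1/r)$, so (4.1) holds. By Lemma 4.2, the two sides of (5.1) differ by $o_P(1)$ and the term
$$-W(\mathsf S^{-1}-I)W^*-\log\det\mathsf S .$$
By (2.3) and a Taylor expansion in the eigenvalues of $\mathsf S$, the mean and the variance of this term are $O(\|\mathsf S-I\|_{\rm HS}^2)$. This proves (5.1).

The limiting likelihood ratio $\exp(-2\operatorname{Re}(\tau\mathcal N)-|\tau|^2\mathcal D)$ is positive and has mean one. For $\lambda\ne H$ this holds because, given $\mathcal D$, the variable $\mathcal N$ has law $CN(0,\mathcal D)$. For $\lambda=H$ the ratio is the Girsanov density on $[0,1]$ of the complex Ornstein–Uhlenbeck process with drift $-\tau x$. Le Cam's first lemma gives contiguity. $\square$

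**Proof of Theorem 1.4.** Suppose first that $\lambda\neq H$. Under the change of measure given by the limiting likelihood ratio, the law of $\mathcal D$ is unchanged, and $-\bar{\mathcal N}/\mathcal D$ is conditionally normal with mean $\tau$ and variance $1/\mathcal D$. So the limit experiment consists in observing
$$(\mathcal D,\ \tau+\eta/\sqrt{\mathcal D}),$$
where $\eta\sim CN(0,1)$ is independent of $\mathcal D$. This is local asymptotic mixed normality, with $\mathcal D=1$ if $\lambda>H$.

We use the asymptotic minimax theorem in the following form (see [6] and [8, Chapter 6]). For each finite set $\mathcal I\subset\mathbb C$, the lower limit of the maximal risk over $\tau\in\mathcal I$ of any sequence of estimators is at least the minimax risk $\rho_{\mathcal I}$ of the limit experiment restricted to $\mathcal I$. For the above mixed normal experiment and loss,
$$\sup_{\mathcal I}\rho_{\mathcal I}=\mathbb E\varrho\big(|\eta|/\sqrt{\mathcal D}\big)=\mathbb E\varrho(|\Upsilon|).$$
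Applying this to the full design, with Lemma 4.1, proves the lower bound in (i).

To see that $\hat\alpha$ attains the bound, let $\tau_L\to\tau$. By contiguity for the full design, the remainder in (4.2) also tends to zero in probability under $P_{\alpha+\tau_L/r}$. Proposition 5.1 for the thinned design and Le Cam's third lemma then give
$$r(\hat\alpha-\alpha)-\tau_L\xrightarrow{d}\Upsilon\qquad\text{under }P_{\alpha+\tau_L/r}.$$
Since this holds for every convergent sequence $\tau_L$, the risks converge uniformly on $|\tau|\le K$.

Suppose next that $\lambda=H$. The events $\{|r(\tilde\alpha-\alpha)-\tau|<\frac12\}$ for $\tau=0,1$ are disjoint. If along a subsequence the first has $P_\alpha$-probability tending to one, then by contiguity the second has $P_{\alpha+1/r}$-probability tending to zero. This proves (ii), even with $\frac12$ in place of $\frac13$.

Finally, let $\tilde\alpha$ be based on the continuous record, and fix a finite set $\mathcal I$. The values of the path on a countable dense set generate the $\sigma$-field of the record. For each $t$ we can therefore choose a design in $[0,t]$ with $\mu\le1/L$, and an estimator $\tilde\alpha'$ based on that design, such that
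$$P_{\alpha+\tau/r}\big(r|\tilde\alpha'-\tilde\alpha|>1/L\big)\le1/L\qquad\text{for all }\tau\in\mathcal I .$$
If $\lambda<H$, then $J\to J_\infty$ for these designs by Lemma A.1(b). The preceding lower bounds apply to $\tilde\alpha'$. They pass to $\tilde\alpha$ because $\varrho$ is bounded and uniformly continuous, and because $\frac13<\frac12$. The upper bound in (i) is the case $m\to\infty$ already proved. $\square$

## Appendix

**Proof of Lemma 2.2.** (a) Fix $\psi\in C_c^\infty(0,1)$ with integral one, and set
$$\psi_j(u)=h_j^{-1}\psi\big((u-u_j)/h_j\big)e^{\theta(u-u_j)} .$$
Then $c_j=\int F\psi_j\,du$ and $|\hat\psi_j(\xi)|\le C(1+h_j|\xi|)^{-2}$. By the Cauchy–Schwarz inequality,
$$|c_j|^2\le C\|F\|^2\int(1+h_j|\xi|)^{-4}(1+|\xi|)^{2H-1}d\xi\le Ch_j^{-2H}\|F\|^2 .$$

For (b) and (c) we need one estimate. Suppose that $G$ vanishes outside $[0,L)$ and is $C^1$ on each $I_j$, with $|G|\le B_jh_j$ and $|G'|\le B_j$ there. Then
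$$\|G\|^2\le C\sum_jB_j^2h_j^{1+\kappa+2H}. \tag{A.1}$$
If $H\ge\frac12$, the exponent is $3$, and (A.1) follows from $\|G\|\le C\|G\|_{L^2}$. If $H<\frac12$, the exponent is $2+2H$, and we use the equivalent Sobolev norm:
$$\|G\|^2\le C\|G\|_{L^2}^2+C\iint|G(u)-G(s)|^2|u-s|^{2H-2}du\,ds .$$
The first term is at most $C\sum B_j^2h_j^3$. In the double integral, the square $I_j\times I_j$ contributes at most $CB_j^2h_j^{2+2H}$. The remaining region contributes at most
$$4\sum_jB_j^2h_j^2\int_{I_j}\int_{\mathbb R\setminus I_j}|u-s|^{2H-2}ds\,du\le C\sum_jB_j^2h_j^{2+2H}.$$
This proves (A.1).

(b) By (A.1), $\|fF\|^2\le CB^2\sum_j|c_j(F)|^2h_j^{1+\kappa+2H}$, where $c_j(F)$ is the $j$th coefficient of $F$. Sum over the orthonormal basis $(F_i)$. The sum $\sum_i|c_j(F_i)|^2$ is the squared norm of the functional $c_j$, so it is at most $Ch_j^{-2H}$ by (a). Now apply (2.5).

(c) On $I_j$ we have
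$$G(u)-G(u_j)e_j(u)=\int_{u_j}^ue^{-\theta(u-s)}(G'+\theta G)(s)\,ds .$$
Apply (A.1) to $G-\sum_jG(u_j)e_j$, with $B_j=C\sup_{I_j}|G'+\theta G|$. $\square$

**Proof of Lemma 2.3.** Let $E_\xi(u)=\chi(u)e^{\mathrm i\xi u}$. Then
$$\|E_\xi\|^2=\frac L{2\pi}\int\varphi\Big(\xi+\frac yL\Big)\frac{\sin^2(y/2)}{(y/2)^2}\,dy .$$
Since $\varphi(\xi+y/L)\le C\varphi(\xi)(1+|y|)^{|1-2H|}$, the ratio $\|E_\xi\|^2/(L\varphi(\xi))$ is bounded uniformly in $\xi$ and $L\ge1$. For each $\xi$ it tends to $1$ as $L\to\infty$.

Fourier inversion gives $\mathsf C_kF=\frac1{2\pi}\int\hat k(\xi)\hat F(\xi)E_\xi\,d\xi$. This integral converges in $\mathfrak H$ and defines an operator on all of $\mathfrak H$. Under the unitary map $F\mapsto\hat F\sqrt{\varphi/2\pi}$ from $\mathfrak H$ onto $L^2(\mathbb R)$, it becomes an integral operator with the $\mathfrak H$-valued kernel $\hat k(\xi)E_\xi/\sqrt{2\pi\varphi(\xi)}$. Restriction to $V$ does not increase the Hilbert–Schmidt norm, so
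$$\|\mathsf C_k\|_{\rm HS}^2\le\frac1{2\pi}\int|\hat k(\xi)|^2\,\frac{\|E_\xi\|^2}{\varphi(\xi)}\,d\xi .$$
Both assertions follow, the second by dominated convergence. $\square$

**Lemma A.1.** *Let $\lambda<H$, $p_0=H-\alpha$ and $\tilde F(p)=\int_0^\infty F(u)e^{-pu}du$.*

*(a) For every admissible design with $L\ge1$,*
$$J=\sup_{F\in V\setminus\{0\}}\frac{|\tilde F(p_0)|^2}{\|F\|^2}\qquad\text{and}\qquad c\le J\le J_\infty .$$

*(b) If $L\to\infty$ and $\mu\to0$, then $J\to J_\infty$.*

*(c) For the full design with $m$ fixed, $J$ increases with $n$ to a limit $J_m<J_\infty$.*

*(d) We have $\|e^{-\theta u}\mathbf 1_{u<0}\|^2=v$.*

*Proof.* (a) For $F=\sum\bar a_jx_j^He_j$ we have $\tilde F(p_0)=a^*b$ and $\|F\|^2=a^*\Sigma(\alpha,H)a$. This gives the variational formula. For the lower bound, choose a node $u_k\in[1,3]$ and take $F=e^{-\theta u}\mathbf 1_{[0,u_k)}$. Then $\tilde F(p_0)=u_k\ge1$ and $\|F\|\le C$.

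For $F\in V$, the function $\Psi\tilde F$ is analytic and $O((1+|p|)^{-1/2-H})$ on $\operatorname{Re}p\ge0$. So it belongs to the Hardy space $\mathcal H^2$ of this half-plane, and its norm there is $\|F\|$. The reproducing kernel of $\mathcal H^2$ at $p_0$ is $1/(p+\bar p_0)$, with squared norm $1/(2\operatorname{Re}p_0)$. Therefore
$$\frac{|\tilde F(p_0)|^2}{\|F\|^2}\le\frac1{2\operatorname{Re}p_0\,|\Psi(p_0)|^2}=J_\infty. \tag{A.2}$$

(b) The function $1/(\Psi(p)(p+\bar p_0))$ is $O((1+|p|)^{H-3/2})$, so it belongs to $\mathcal H^2$. By the Paley–Wiener theorem it equals $\tilde F_*$ for some $F_*\in L^2(0,\infty)$. This $F_*$ belongs to $\mathfrak H$ and gives equality in (A.2).

Translating $F_*$ to the right, mollifying it and cutting it off smoothly, we approximate it in both $\mathfrak H$ and $L^2$ by functions $\psi\in C_c^\infty(0,\infty)$. For each such $\psi$, Lemma 2.2(c) and (2.5) give $\|\psi-\Pi\psi\|\to0$. The proof of (A.2) also applies to $\psi-\Pi\psi$, so $\widetilde{\Pi\psi}(p_0)\to\tilde\psi(p_0)$. Hence $\liminf J\ge|\tilde\psi(p_0)|^2/\|\psi\|^2$. Let $\psi$ tend to $F_*$.

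(c) Here $x_j=1+j/m$, so $V$ increases with $n$, and so does $J$. Suppose that $J_m=J_\infty$. Then the Cauchy–Schwarz inequality behind (A.2) is asymptotically an equality, so suitable multiples of the maximizers converge to $F_*$ in $\mathfrak H$. It follows that $F_*(u)=a_0e^{-\theta u}$ on $(0,u_1)$ for some constant $a_0$. Thus, as $p\to+\infty$,
$$\frac1{\Psi(p)(p+\bar p_0)}=\frac{a_0}{p+\theta}+O(e^{-pu_1}).$$
The left side is asymptotic to $c_H^{-1/2}p^{H-3/2}$, which forces $H=\frac12$. In that case $\Psi=1$, and comparison of the first two terms gives $\theta=\bar p_0$. This is impossible, since $\operatorname{Re}\theta<0<\operatorname{Re}p_0$.

(d) By the reflection formula, $\varphi(\xi)$ is the real part at $p=\mathrm i\xi$ of
$$\Gamma(1+2H)\,\Gamma(1-H+p)/\Gamma(H+p).$$
This function is analytic and $O((1+|p|)^{1-2H})$ on $\operatorname{Re}p\ge0$. The required squared norm is $\frac1{2\pi}\int\varphi(\xi)|\mathrm i\xi-p_0|^{-2}d\xi$. Poisson's formula for the half-plane evaluates it as the constant $v$ in (1.5). $\square$
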